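# Diffusion map particle systems identify a density on a manifold only up to a factor of two

Claude

*Autonomous unpublished manuscript*

**Abstract.** The diffusion map particle system (DMPS) learns a Langevin generator from samples on a manifold, but moves its particles in the ambient space. We show that this makes the method inconsistent in every positive codimension. A particle can halve its weight in the interaction by stepping a few kernel widths off the manifold, and this is much faster than transport along the manifold. In the limit of many samples and small bandwidth, every initial law whose density relative to the target varies by at most a factor of two is left unchanged. We prove this for the mean-field dynamics with any fixed eigenvalue cutoff, under an initial perturbation that may be smaller than every power of the bandwidth. The constant two is sharp, and the limiting error can reach $3-2\sqrt2$ in total variation. Changing the out-of-sample extension removes the effect.

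## 1. Introduction

Many generative modeling problems involve data on a low-dimensional manifold that is not known in advance. The diffusion map particle system of Li and Marzouk (2023) is designed for this setting. It estimates the generator of the Langevin diffusion with diffusion maps (Coifman and Lafon, 2006), and inserts the inverse of the estimate into Laplacian-adjusted Wasserstein gradient descent, or LAWGD (Chewi et al., 2020). Its convergence theorem bounds the Kullback–Leibler (KL) divergence by an exponentially decaying term plus a term of the order of the bandwidth $\epsilon$. That theorem assumes that the particle law always has a density with respect to the target, and hence that the particles never leave the manifold. Nothing in the algorithm enforces this.

In this paper, we ask what DMPS does with the freedom to leave the manifold, and whether this freedom changes the distribution it generates.

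The answer comes from the way DMPS symmetrizes its kernel, which is to average a forward and a backward normalization. The two are asymptotically equivalent on the manifold. At distance $r$ from it, the backward kernel still has unit mass, while the forward kernel has mass close to $e^{-r^2/4\epsilon}$. A particle therefore enters the interaction with weight
$$w=\tfrac12\big(1+e^{-r^2/4\epsilon}\big)\in\big(\tfrac12,1\big].$$
Particles in an overpopulated region can hide the excess by moving a distance of roughly $\sqrt\epsilon$ in the normal direction. This displacement disappears as $\epsilon\to0$, but the error in the density remains.

Our results make this precise. Write $\pi$ for the target and $\rho\pi$ for the initial law.

First, if $\sup\rho\le2\inf\rho$, then the particles do not move in the limit (Theorem 5.2). With a fixed number of eigenfunctions this holds uniformly for all time, and it fails for a larger ratio once enough eigenfunctions are used (Theorem 5.5). For example, with the uniform target on a circle, the density $1+a\cos\theta$, $|a|<1$, is frozen at every rank exactly when $|a|\le1/3$.

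Second, the laws with ratio at most two are exactly the limiting zero-energy states of DMPS on the manifold. For every bounded nonconstant $\rho$, a positive fraction of the particles leaves the manifold in vanishing time (Theorem 5.4).

Finally, extending the same eigenvectors with the backward kernel alone restores convergence to the target (Theorem 6.1).

## 2. Notation and preliminaries

Let $\mathcal D\subset\mathbb R^d$ be a smooth, compact, connected manifold without boundary, of dimension $m\ge1$ and codimension $k=d-m\ge1$. The target $\pi$ has a smooth positive density $p$ with respect to volume on $\mathcal D$. Put $\mathscr L=-\Delta_{\mathcal D}-\langle\nabla_{\mathcal D}\log p,\nabla_{\mathcal D}\,\cdot\rangle$. The eigenvalues of $\frac12\mathscr L$ are $0=\kappa_0<\kappa_1\le\cdots$, with $L^2(\pi)$-orthonormal eigenfunctions $\chi_0=1,\chi_1,\dots$.

Let $r(x)=\operatorname{dist}(x,\mathcal D)$. Fix a sufficiently thin tube $\mathcal U=\{r\le r_0\}$, on which the nearest-point projection $\Pi$ is smooth. If $x\in\mathcal U$, $z\in\mathcal D$, and $\nu$ is a unit normal at $\Pi x$, then
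$$\nabla\tfrac{r^2}2=x-\Pi x,\qquad \Delta\tfrac{r^2}2=k+O(r),\qquad \partial_\nu\Pi=0,\qquad |\nu\cdot(z-\Pi x)|\le C|z-\Pi x|^2. \tag{2.1}$$
We define, on all of $\mathbb R^d$,
$$v=\frac{r^2}{4\epsilon},\qquad w=\frac{1+e^{-v}}2 .$$

The following set of probability measures will describe the limits of DMPS:
$$\mathcal B=\Big\{\rho\pi:\ \textstyle\int\rho\,d\pi=1,\ \ s\le\rho\le2s\ \text{ a.e. for some }s>0\Big\}.$$
For such a density, $s\in[\frac12,1]$, and convexity gives $(\rho-1)_+\le\frac{2s-1}s(\rho-s)$. Therefore
$$\mathrm{TV}(\rho\pi,\pi)\le\frac{(2s-1)(1-s)}s\le3-2\sqrt2\approx0.17 .$$
Equality holds when $\rho=\sqrt2$ on a set of mass $\sqrt2-1$ and $\rho=1/\sqrt2$ elsewhere.

The training samples $z^1,z^2,\dots$ are i.i.d. from $\pi$, and $\pi_N$ is the empirical measure of the first $N$. For functions on the training set, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\pi_N)$, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ to $L^1(\pi_N)$, $L^\infty(\pi_N)$. We write $W_2$ for the Wasserstein distance on $\mathbb R^d$.

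## 3. A review of LAWGD and DMPS

### 3.1 The two gradient flows

Up to a factor of two in time, LAWGD is the Wasserstein gradient flow on $\mathcal D$ of
$$\mathcal E(\mu)=\frac12\sum_{i\ge1}\kappa_i^{-1}\Big(\int\chi_i\,d\mu\Big)^2 .$$
We use this formula for any finite measure on $\mathcal D$, and write $\mathcal E_I$ for the sum over $1\le i\le I$. The energy $\mathcal E$ vanishes exactly on multiples of $\pi$.

DMPS starts from $K(x,z)=c_m\epsilon^{-m/2}e^{-|x-z|^2/2\epsilon}$. The prefactor cancels below, and we choose it to be that of an $m$-dimensional Gaussian. Set
$$D(x)=\int K(x,z)\,d\pi_N(z),\qquad M(x,z)=\frac{K(x,z)}{\sqrt{D(x)D(z)}},\qquad R(x)=\int M(x,z)\,d\pi_N(z),$$
$$P^b(x,z)=\frac{M(x,z)}{R(x)},\qquad P^f(x,z)=\frac{M(x,z)}{R(z)},\qquad P=\frac{P^f+P^b}2 .$$
Let $B$ and $T$ be the integral operators against $\pi_N$ with kernels $P^b$ and $P$. They take functions on the training set to functions on $\mathbb R^d$, and
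$$B1=1,\qquad Tf=\tfrac12Bf+\tfrac12R\,B(f/R). \tag{3.1}$$

On $L^2(\pi_N)$ the operator $T$ is symmetric, with eigenvalues $\lambda_0\ge\lambda_1\ge\cdots$ and orthonormal eigenvectors $\phi_j$. The approximate generator is $L=(\mathrm{Id}-T)/\epsilon$, with eigenvalues $\sigma_j=(1-\lambda_j)/\epsilon$. With the extensions $\psi_j=\lambda_j^{-1}T\phi_j$, the interaction kernel is
$$\sum_{j=1}^J\sigma_j^{-1}\psi_j(x)\psi_j(x').$$
This is the kernel of Li and Marzouk (2023, Section 5.1), up to a constant absorbed in the step size. The trivial mode is omitted, as in their definition of the inverse, and we stop the sum at a rank $J$.

For a probability measure $\mu$ on $\mathbb R^d$, put $a_j(\mu)=\int\psi_j\,d\mu$ and $E(\mu)=\frac12\sum_{j=1}^J\sigma_j^{-1}a_j(\mu)^2$. We study the mean-field dynamics
$$\dot X_t=-\nabla\Psi_t(X_t),\qquad \Psi_t=\sum_{j=1}^J\sigma_j^{-1}a_j(\mu_t)\psi_j,\qquad \mu_t=\operatorname{Law}(X_t). \tag{3.2}$$
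For fixed $N$, the $\psi_j$ and all their derivatives are bounded. Indeed, $P^b$ is a softmax of affine functions of $x$, and $R$ is a Schwartz function. Hence (3.2) has a unique global solution. On bounded time intervals, it is the limit of the particle algorithm as the number of particles grows and the step size vanishes. Differentiation and the Cauchy–Schwarz inequality give
$$\frac d{dt}E(\mu_t)=-\mathbb E|\dot X_t|^2,\qquad \mathbb E|X_t-X_s|^2\le(t-s)E(\mu_s)\quad(s\le t). \tag{3.3}$$

### 3.2 Standing assumptions

Let $\gamma=2/(5m+25)$. The parameters $\epsilon$, $J$ and $\delta$ may depend on $N$ and on the training data.

**(A1)** $\epsilon\to0$ and $N\epsilon^{m/2+5}\ge1$.

**(A2)** $J\ge1$ and $\lambda_J\ge\lambda_*$, for a fixed $\lambda_*\in(0,1)$.

**(A3)** $X_0=Y+\xi$, where $Y\sim\rho\pi$ for a fixed bounded probability density $\rho$. The perturbation $\xi$ is independent of $Y$ and uniform on the centered ball of radius $\delta$ in $\mathbb R^d$, with
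$$\exp(-\epsilon^{-\gamma/2})\le\delta\le\sqrt\epsilon/4 .$$

Assumption (A1) includes the median heuristic used in DMPS, for which $\epsilon\asymp1/\log N$. The original kernel formula divides by $\lambda_j^2$ without a cutoff. Assumption (A2) allows one to keep every eigenvalue above machine precision, or any smaller number of them. Assumption (A3) describes initialization on the support, up to an error that may be smaller than every power of $\epsilon$.

All statements hold for almost every training sequence and all sufficiently large $N$. The symbols $\mathbb E$ and $\mathbb P$ refer only to $(Y,\xi)$. Constants may depend on $\mathcal D,\pi,\rho,\lambda_*$, and on any index shown as a subscript.

## 4. The kernel away from the manifold

### 4.1 Finite sample estimates

For $y,z\in\mathcal D$, define a Gaussian envelope and the part of the tube above a small neighborhood of $y$:
$$\Gamma(y,z)=\epsilon^{-m/2}e^{-|y-z|^2/16\epsilon},\qquad \mathcal C(y)=\{x\in\mathcal U:|\Pi x-y|\le\sqrt\epsilon\}.$$
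We measure derivatives at the scale of the kernel by $[F]_x=\max_{0\le n\le2}\epsilon^{n/2}|\nabla^nF(x)|$. Note that $[FG]_x\le C[F]_x[G]_x$. The next lemma is proved in Appendix A.

**Lemma 4.1.**

(a) *Balls of radius $\sqrt\epsilon$ centered on $\mathcal D$ have $\pi_N$-mass comparable to $\epsilon^{m/2}$. In particular, $\int\Gamma(y,z)\,d\pi_N(z)\le C$.*

(b) *On $\mathcal D$ we have $D=p+O(\epsilon)$, $R=1+O(\epsilon)$ and $\int P^b(y,\cdot)\,d\pi(y)=1+O(\epsilon)$. On $\mathbb R^d$ we have $R\le C$. On $\mathcal U$ we have $R=e^{-v}\tilde R$, where $\|\tilde R-R_0\|_{C^2(\mathcal U)}\le C\epsilon$ for a fixed smooth function $R_0$ equal to $1$ on $\mathcal D$.*

(c) *If $x\in\mathcal C(y)$ and $\nu$ is a unit normal at $\Pi x$, then $[P^b(\cdot,z)]_x+|\partial_\nu P^b(x,z)|\le C\Gamma(y,z)$.*

(d) *For fixed $i,l$, each of the following is $O(\epsilon)$:*
$$\|B\chi_i-\chi_i\circ\Pi\|_{C^2(\mathcal U)},\qquad \|L\chi_i-\kappa_i\chi_i\|_\infty,\qquad \langle\chi_i,\chi_l\rangle-\mathbf 1_{i=l}.$$

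It follows that $\sup_{\mathbb R^d}|Tf|\le C\|f\|_\infty$. On the training set, $P\asymp K$ and $T1=1+O(\epsilon^2)$. Hence
$$\|f\|_*^2:=\|f\|^2+\langle f,Lf\rangle\ \asymp\ \|f\|^2+\frac1\epsilon\iint K(z,z')\big(f(z)-f(z')\big)^2\,d\pi_N\,d\pi_N. \tag{4.1}$$

### 4.2 The weight of a particle

For $f$ on the training set, let $u=Bf|_{\mathcal D}$ and define
$$\bar f(y)=\int\Gamma(y,z)|f(z)|\,d\pi_N(z),\qquad \Omega_f(y)^2=u(y)^2+\frac1\epsilon\int\Gamma(y,z)\big(f(z)-u(y)\big)^2d\pi_N(z).$$

**Lemma 4.2.** *For $y\in\mathcal D$ and $x\in\mathcal C(y)$,*
$$[Tf]_x\le C\bar f(y),\qquad [\,Tf-u(y)\,w\,]_x\le C\sqrt\epsilon\,\Omega_f(y). \tag{4.2}$$
*Moreover, $|\nabla_{\mathcal D}u|\le C\Omega_f$, $\ \|\bar f\|_{L^2(\pi)}\le C\|f\|$, and $\|\Omega_f\|_{L^2(\pi)}\le C\|f\|_*$.*

*Proof.* The function $\tilde R-1$ is $O(r+\epsilon)$ and has bounded first and second derivatives. Since $r=2\sqrt{\epsilon v}$ and $e^{-v}$ absorbs powers of $v$, we obtain $[e^{-v}]_x\le C$ and $[R-e^{-v}]_x\le C\sqrt\epsilon$. Lemma 4.1, the identity $B1=1$, and the Cauchy–Schwarz inequality give
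$$[Bf]_x\le C\bar f(y),\qquad [Bf-u(y)]_x\le C\sqrt\epsilon\,\Omega_f(y),\qquad [B(f/R)-Bf]_x\le C\epsilon\bar f(y).$$
Also $\bar f\le C\Omega_f$. Substitution in (3.1) proves (4.2). The middle estimate at $x=y$ bounds $\nabla_{\mathcal D}u$. The Schur test bounds $\bar f$, and hence $u$, in $L^2(\pi)$.

By Jensen's inequality, the integral over $y$ of the second term of $\Omega_f^2$ is at most
$$\frac C\epsilon\iint H(z,z')\big(f(z)-f(z')\big)^2d\pi_N\,d\pi_N,$$
where
$$H(z,z')=\int\Gamma(y,z)\Gamma(y,z')\,d\pi(y)\le C\epsilon^{-m/2}e^{-|z-z'|^2/64\epsilon}.$$
Geodesic distance on $\mathcal D$ is at most $C_0$ times Euclidean distance. Fix an integer $n\ge64C_0^2$, and let $K^{(n)}$ be the $n$-fold composition of $K$ against $\pi_N$. Restrict its intermediate variables to balls of radius $\sqrt\epsilon$ around equally spaced points of a minimizing geodesic from $z$ to $z'$. Lemma 4.1(a) gives
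$$K^{(n)}(z,z')\ge c\,\epsilon^{-m/2}e^{-C_0^2|z-z'|^2/n\epsilon}\ge c'H(z,z').$$
Now telescope $f(z)-f(z')$ along the $n$ steps, and use $D\le C$ and (4.1). ∎

Thus the extension of $f$ is, to leading order, its value on the manifold multiplied by $w$. No smoothness of $f$ is needed beyond a bound on $\|f\|_*$. This will make our estimates uniform in the rank.

### 4.3 Spectral approximation

The following lemma is proved in Appendix B.

**Lemma 4.3.**

(a) *For $1\le S\le1/(2\epsilon)$ and $x\in\mathbb R^d$, we have $\sum_{\sigma_j\le S}\psi_j(x)^2\le CS^{m/2}$.*

(b) *For each fixed $j$, we have $\sigma_j\to\kappa_j$ and $\|\phi_j-g_j\|_\infty\le C_j\epsilon$. Here $g_j=g_{j,N}$ is a combination, with bounded coefficients, of a fixed finite set of the $\chi_i$. Every subsequence has a further subsequence on which all the $g_j$ converge. Their limits $g_j^\infty$ form an orthonormal eigenbasis of $\frac12\mathscr L$, with eigenvalues $\kappa_j$.*

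In particular, $\sigma_1\ge c>0$. Combining (b) with Lemma 4.1 and (3.1), we obtain
$$\|B\phi_j-g_j\circ\Pi\|_{C^1(\mathcal U)}+\|B(\phi_j/R)-g_j\circ\Pi\|_{C^1(\mathcal U)}\le C_j\sqrt\epsilon, \tag{4.3}$$
$$\sup_{\mathcal U}|\psi_j-w\,(g_j\circ\Pi)|\le C_j\sqrt\epsilon,\qquad \sup_{\mathbb R^d}|\psi_j|\le C_j. \tag{4.4}$$

## 5. Convergence analysis

### 5.1 Fast relaxation of the weights

We first show that the flow quickly does as well as any assignment of weights to the initial particles. For $a,b\in\mathbb R^J$, write $(a,b)_{-1}=\sum_j\sigma_j^{-1}a_jb_j$ and $|a|_{-n}^2=\sum_j\sigma_j^{-n}a_j^2$. For measurable $q:\mathcal D\to[\frac12,1]$, put
$$b_j(q)=\lambda_j^{-1}\int q\rho\,B\phi_j\,d\pi,\qquad 1\le j\le J.$$

**Proposition 5.1.** *For every such $q$ and every $t\in[\epsilon,\epsilon^{1-\gamma}]$,*
$$E(\mu_t)\le\tfrac12|b(q)|_{-1}^2+\frac{C\epsilon\log(1/\delta)}t .$$

*Proof.* We measure time in units of $\epsilon$ and call the new variable $\tau$. It ranges over $[0,\bar\tau]$, where $\bar\tau=t/\epsilon\in[1,\epsilon^{-\gamma}]$. A prime denotes $d/d\tau$.

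For a unit vector $c\in\mathbb R^J$, we can write $\sum_jc_j\psi_j=Th$ with $\|h\|\le1/\lambda_*$. Since $|\Pi X_0-Y|\le2\delta\le\sqrt\epsilon/2$, Lemma 4.2 gives
$$\big|\big(\mathbb E[\psi_j(X_0)\mathbf 1_{\mathcal A}]\big)_{j}\big|\le C\,\mathbb P(\mathcal A)^{1/2}\quad\text{for every event }\mathcal A. \tag{5.1}$$
Thus $E(\mu_0)\le C$, and the same bound holds at all later times. We have $\Psi=Tf$ with $f=\sum_ja_j\phi_j/(\sigma_j\lambda_j)$, so $\|f\|_*^2\le CE\le C$. In this proof we abbreviate $u=Bf(Y)$ and $\Omega=\Omega_f(Y)$. These are functions of $\tau$ with $|u|\le\Omega$ and $\mathbb E\Omega^2\le C$.

Define the event
$$\mathcal G=\Big\{\int_0^{\bar\tau}\Omega\,d\tau\le\epsilon^{-1/5}\Big\}.$$
By Chebyshev's inequality and the choice of $\gamma$,
$$\beta:=\mathbb P(\mathcal G^c)\le C\epsilon^{2/5}\bar\tau^2\le C\bar\tau^{-m-3}. \tag{5.2}$$

*Step 1: confinement on $\mathcal G$.* By (2.1), $|\nabla v|^2=v/\epsilon$ and $\Delta v=(k+O(r))/2\epsilon$. Hence
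$$\nabla w=-\tfrac12e^{-v}\nabla v,\qquad \epsilon\Delta w=\tfrac12e^{-v}\big(v-\tfrac k2\big)+O(\sqrt\epsilon).$$
Let $\Phi_\tau$ be the flow map of the time-dependent field $-\epsilon\nabla\Psi$, and put $\ell=\log\det\nabla\Phi_\tau(X_0)$. Then $\ell'=-\epsilon\Delta\Psi(X)$. Write $v=v(X)$ and $w=w(X)$. As long as $X\in\mathcal C(Y)$, (4.2) yields
$$|(\Pi X)'|\le C\epsilon\Omega, \tag{5.3}$$
$$v'=\tfrac12ve^{-v}u+O(\sqrt{\epsilon v}\,\Omega),\qquad \ell'=\tfrac12\big(\tfrac k2-v\big)e^{-v}u+O(\sqrt\epsilon\,\Omega). \tag{5.4}$$
In (5.3) we used that $\nabla w$ is normal to $\mathcal D$ at $\Pi X$.

Initially $v\le1/64$. On $\mathcal G$, follow the particle until $|\Pi X-Y|=\sqrt\epsilon$, or $e^v=\epsilon^{-1/2}$, or $\tau=\bar\tau$. Up to that time it is in $\mathcal C(Y)$, and (5.4) gives $(e^v)'\le C\log(1/\epsilon)\,\Omega$. Therefore
$$|\Pi X-Y|\le\tfrac12\sqrt\epsilon+C\epsilon^{4/5}<\sqrt\epsilon,\qquad e^v\le C\epsilon^{-1/5}\log(1/\epsilon)\le\epsilon^{-1/4}.$$
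Neither of the first two exits occurs. These bounds thus hold on $\mathcal G$ throughout $[0,\bar\tau]$.

*Step 2: comparison with the weight $q$.* Let $F(v)=\int_0^v(e^s-1)s^{-1}\,ds\ge0$. By (5.4),
$$(\ell+v)'=\tfrac k4e^{-v}u+O(\sqrt\epsilon\,e^v\Omega),\qquad (F(v))'=\tfrac12(1-e^{-v})u+O(\sqrt\epsilon\,e^v\Omega).$$
Set $\alpha=2q(Y)-1\in[0,1]$. Since $w-q(Y)=\frac12(e^{-v}-\alpha)$, we obtain
$$\big(w-q(Y)\big)u=\frac{2(1-\alpha)}k(\ell+v)'-\alpha\,(F(v))'+O(\sqrt\epsilon\,e^v\Omega).$$
On $\mathcal G$, the integral of the error term is at most $C\epsilon^{1/2-1/4-1/5}\le C$. Consequently
$$\int_0^{\bar\tau}\big(w-q(Y)\big)u\,d\tau\le\frac2k\,\ell(\bar\tau)_++C\log(1/\epsilon)\qquad\text{on }\mathcal G .$$
The law of $X_0$ has Lebesgue density at most $C\delta^{-d}$, and $\Phi_{\bar\tau}(X_0)\in\mathcal U$ on $\mathcal G$. A change of variables gives
$$\mathbb E\big[e^{\ell(\bar\tau)}\mathbf 1_{\mathcal G}\big]\le C\delta^{-d}\operatorname{Leb}(\mathcal U).$$
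By Jensen's inequality, $\mathbb E[\ell(\bar\tau)_+\mathbf 1_{\mathcal G}]\le\log(1+C\delta^{-d})$. Since $\delta\le\sqrt\epsilon$, we conclude that
$$\int_0^{\bar\tau}\mathbb E\big[(w-q(Y))\,u\,\mathbf 1_{\mathcal G}\big]\,d\tau\le C\log(1/\delta). \tag{5.5}$$

*Step 3: the remaining particles.* A small mass could carry a large energy by concentrating, so (5.2) alone is not enough. Split $a=a^{\rm good}+a^{\rm bad}$, where $a_j^{\rm good}=\mathbb E[\psi_j(X)\mathbf 1_{\mathcal G}]$. Test against a unit vector $c$, with $h$ as above. Step 1 and the first bound in (4.2) give
$$|c\cdot a^{\rm good}|\le C\,\mathbb E\bar h(Y)\le C,\qquad |c\cdot(a^{\rm good})'|\le C\,\mathbb E[\bar h(Y)\bar f(Y)]\le C.$$
Also,
$$\big(a,(a^{\rm bad})'\big)_{-1}=-\epsilon\,\mathbb E\big[|\nabla\Psi(X)|^2\mathbf 1_{\mathcal G^c}\big]\le0.$$
Together these imply
$$\Big(\tfrac12|a^{\rm bad}|_{-1}^2+(a^{\rm good},a^{\rm bad})_{-1}\Big)'\le\big((a^{\rm good})',a^{\rm bad}\big)_{-1}\le C|a^{\rm bad}|_{-2}.$$
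Let $A=\sup_{\tau\le\bar\tau}|a^{\rm bad}|_{-1}$. Integrate, and use (5.1) together with $|(a^{\rm good},a^{\rm bad})_{-1}|\le C|a^{\rm bad}|_{-2}$. We find
$$A^2\le C\beta+C\bar\tau\sup_{\tau\le\bar\tau}|a^{\rm bad}|_{-2}.$$
Split the spectrum at $S=\bar\tau^4\le1/(2\epsilon)$. Lemma 4.3(a) gives
$$|a^{\rm bad}|_{-2}\le C\beta S^{m/4}+S^{-1/2}A.$$
With (5.2), this yields $A^2\le C\bar\tau^{-2}+C\bar\tau^{-1}A$. Hence $A\le C/\bar\tau$.

*Step 4: convexity.* Put $b=b(q)$. By definition, $(a,b)_{-1}=\mathbb E[q(Y)u]$. By (4.2),
$$(a,a^{\rm good})_{-1}=\mathbb E[\Psi(X)\mathbf 1_{\mathcal G}]=\mathbb E[wu\mathbf 1_{\mathcal G}]+O(\sqrt\epsilon).$$
At every $\tau\le\bar\tau$ we therefore have
$$E-\tfrac12|b|_{-1}^2\le(a,a-b)_{-1}\le\mathbb E\big[(w-q(Y))u\mathbf 1_{\mathcal G}\big]+C\big(\sqrt\epsilon+\sqrt\beta+A\big).$$
The last term is at most $C/\bar\tau$. Average over $[0,\bar\tau]$, apply (5.5), and use that $E$ is nonincreasing. ∎

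### 5.2 Frozen initial laws

From now on, let $t_*=\epsilon^{1-\gamma}$.

**Theorem 5.2.** *Suppose $\rho\pi\in\mathcal B$. Then $E(\mu_{t_*})\le C\epsilon^{\gamma/2}$, and for every $t\ge0$,*
$$W_2^2(\mu_t,\rho\pi)\le\mathbb E|X_t-Y|^2\le C(1+t)\,\epsilon^{\gamma/2}.$$
*The constant does not depend on the rank. In particular, $\mu_{t_N}\to\rho\pi$ for all running times $t_N=o(\epsilon^{-\gamma/2})$.*

*Proof.* Let $s\le\rho\le2s$ and take $q=s/\rho$. For $h$ in the span of $\phi_1,\dots,\phi_J$, Lemma 4.1(b) gives
$$\int Bh\,d\pi=\langle h,1\rangle+O(\epsilon)\|h\|.$$
Since $\|L1\|\le C\epsilon$ and $\sigma_1\ge c$, we also have $\langle h,1\rangle=\langle L^{-1}h,L1\rangle=O(\epsilon)\|h\|$. Thus $|b(q)|\le C\epsilon$. Proposition 5.1 and (A3) now give the energy bound.

Applying (3.3) before and after $t_*$, we obtain
$$\mathbb E|X_t-Y|^2\le C\big(\delta^2+t_*+t\,\epsilon^{\gamma/2}\big).\qquad∎$$

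By (3.3), the total dissipation after time $t_*$ is at most $C\epsilon^{\gamma/2}$. A rule that stops when the mean particle speed falls below a fixed tolerance will therefore report convergence after a vanishing time. In the limit, it returns the initial law.

**Remark.** The usual symmetric normalization $P(x,z)=M(x,z)/\sqrt{R(x)R(z)}$ behaves worse. For it, $Tf=\sqrt R\,B(f/\sqrt R)$, and the estimates of Section 4 hold with $v=r^2/8\epsilon$ and $w=e^{-v}$, so that now $R=e^{-2v}\tilde R$. Equations (5.3) and (5.4) are unchanged, and $wu=\frac4k(\ell+v)'$ up to the same error. The proof of Proposition 5.1 then applies with $q=0$. The conclusion of Theorem 5.2 thus holds for *every* bounded $\rho$.

### 5.3 The limiting energy

For a probability measure $\mu$ on $\mathcal D$, define
$$\overline{\mathcal E}(\mu)=\min_{1/2\le q\le1}\mathcal E(q\mu),\qquad \overline{\mathcal E}_I(\mu)=\min_{1/2\le q\le1}\mathcal E_I(q\mu).$$
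The admissible $q$ form a weak-$*$ compact subset of $L^\infty(\mu)$. On this set, the functions $\mathcal E_I(q\mu)$ are continuous and increase with $I$. Hence both minima are attained, and $\overline{\mathcal E}_I\uparrow\overline{\mathcal E}$. Since $\mathcal E$ vanishes only on multiples of $\pi$,
$$\overline{\mathcal E}(\mu)=0\iff\mu\in\mathcal B. \tag{5.6}$$

**Lemma 5.3.** *Suppose that, along a subsequence, probability measures $\mu^N$ on $\mathbb R^d$ converge weakly to a probability measure $\mu$ on $\mathcal D$. If $\kappa_I<\kappa_{I+1}$ and eventually $J\ge I$, then*
$$\liminf E(\mu^N)\ge\overline{\mathcal E}_I(\mu).$$
*If also $\int w\,d\mu^N\to1$, the lower bound improves to $\mathcal E_I(\mu)$.*

*Proof.* Pass to a subsequence realizing the lower limit, on which the $g_j$ and the measures $w\mu^N$ converge. The limit of $w\mu^N$ lies between $\mu/2$ and $\mu$, so it equals $q\mu$ for an admissible $q$. In the second case, $q=1$. By (4.4), $a_j(\mu^N)\to\int g_j^\infty q\,d\mu$ for $1\le j\le I$. Keep only these terms of $E$. Their limit is $\mathcal E_I(q\mu)$, because they exhaust whole eigenspaces. ∎

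**Theorem 5.4.** *Suppose $J\to\infty$.*

(a) *A probability measure on $\mathcal D$ is a weak limit of probability measures $\mu^N$ with $E(\mu^N)\to0$ if and only if it belongs to $\mathcal B$.*

(b) *For every bounded density $\rho$, we have $\mu_{t_*}\to\rho\pi$ and*
$$E(\mu_{t_*})\to\overline{\mathcal E}(\rho\pi)\le\tfrac14\mathcal E(\rho\pi).$$

(c) *If $\rho\pi\ne\pi$, there is $c>0$ such that $\mathbb P\big(r(X_{t_*})\ge c\sqrt\epsilon\big)\ge c$ for all large $N$.*

*Proof.* Necessity in (a) follows from Lemma 5.3 and (5.6). Sufficiency follows from Theorem 5.2.

For (b), equation (3.3) gives $\mu_{t_*}\to\rho\pi$, and Lemma 5.3 then gives the lower bound on the energy. For the upper bound, fix an admissible $q$. Since $\|Bh\|_{L^2(\pi)}\le C\|h\|$, we have $|b(q)|\le C$. The terms with $j>I$ thus contribute at most $C/\sigma_{I+1}$ to $|b(q)|_{-1}^2$. Apply (4.3) to the other terms along the subsequences of Lemma 4.3, and let $I\to\infty$. This gives $\frac12|b(q)|_{-1}^2\to\mathcal E(q\rho\pi)$. Now use Proposition 5.1 with a minimizing $q$. The factor $\frac14$ comes from the choice $q=\frac12$.

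If (c) failed, then $w(X_{t_*})\to1$ in probability along a subsequence. Lemma 5.3 would give $\liminf E(\mu_{t_*})\ge\mathcal E(\rho\pi)$ along it. This contradicts (b), because $0<\mathcal E(\rho\pi)<\infty$. ∎

We see that DMPS departs from LAWGD immediately. At least three quarters of the LAWGD energy is lost before any mass has been transported.

### 5.4 Infinite time and sharpness at fixed rank

**Theorem 5.5.** *Let $\rho$ be bounded above and away from zero.*

(a) *If $\rho\pi\in\mathcal B$, then for every fixed $J$,*
$$\sup_{t\ge0}\mathbb E|X_t-Y|^2\le C_J\,\epsilon^{\gamma/2},$$
*and $E(\mu_t)\to0$ exponentially as $t\to\infty$.*

(b) *If $\rho\pi\notin\mathcal B$, then for every sufficiently large fixed $J$ there is $t_0<\infty$ such that*
$$\liminf_{N\to\infty}\ \sup_{t\le t_0}W_2(\mu_t,\rho\pi)>0 .$$

*Proof.* We first show that there are $\eta,c_J>0$, independent of $N$, such that
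$$-\frac d{dt}E(\mu_t)\ge c_JE(\mu_t)\quad\text{whenever }W_2(\mu_t,\rho\pi)\le\eta. \tag{5.7}$$
Write $\Psi_t=Tf$ with $f=\sum_{j=1}^Jf_j\phi_j$, and put $g=\sum_{j=1}^Jf_jg_j$. For fixed $J$, we have $\|f\|^2\asymp E(\mu_t)$. Lemma 4.3(b) also gives $\int|\nabla_{\mathcal D}g|^2d\pi\ge\kappa_1\|f\|^2$.

Let $x\in\mathcal U$, and let $\theta$ be a unit tangent vector at $\Pi x$. Then $\partial_\theta v=0$ and $\partial_\theta\tilde R=O(r+\epsilon)$. By (3.1) and (4.3),
$$\big|\partial_\theta Tf(x)-w(x)\,\partial_\theta g(\Pi x)\big|\le C_J(r+\sqrt\epsilon)\|f\|.$$
Since $w\ge\frac12$, it follows that for all $y\in\mathcal D$,
$$|\nabla Tf(x)|\ge\tfrac12|\nabla_{\mathcal D}g(y)|-C_J\big(|x-y|+\sqrt\epsilon\big)\|f\|.$$
After enlarging $C_J$, this also holds for $x\notin\mathcal U$, where the right side is then nonpositive. Take $L^2$ norms under an optimal coupling of $\mu_t$ and $\rho\pi$. The lower bound on $\rho$ gives (5.7) for small $\eta$.

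For (a), Theorem 5.2 places $\mu_t$ inside the ball of radius $\eta$ up to time $t_*$. While (5.7) holds,
$$\big(\mathbb E|\dot X_t|^2\big)^{1/2}\le-\frac2{\sqrt{c_J}}\,\frac d{dt}\sqrt{E(\mu_t)}.$$
The $L^2$ length of the path from $t_*$ until it first leaves the ball is therefore at most $C_J\epsilon^{\gamma/4}$. For large $N$ it cannot leave, and both assertions follow.

For (b), use (5.6) to choose $I$ with $\kappa_I<\kappa_{I+1}$ and $E_*:=\frac12\overline{\mathcal E}_I(\rho\pi)>0$. Fix $J\ge I$. By Lemma 5.3, we can decrease $\eta$ so that, for large $N$, $E\ge E_*$ on the whole $W_2$-ball of radius $\eta$ around $\rho\pi$. If the flow stays in this ball up to time $t_0$, then (5.7) gives $E_*\le Ce^{-c_Jt_0}$. This is false for a sufficiently large $t_0$, independent of $N$. ∎

## 6. A consistent generative model

The weight $w$ comes only from the factor $R(x)$ in (3.1). This suggests keeping the eigenpairs of DMPS and replacing $\psi_j$, in both $E$ and (3.2), by
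$$\psi_j^b=\lambda_j^{-1}B\phi_j .$$
In the algorithm, this means using $P^b$ in place of $P$ between particles and training samples. The result is still a gradient flow, so (3.3) holds for it.

**Theorem 6.1.** *Run the modified flow at a fixed rank $J$, with any bounded density $\rho$ and any $0\le\delta\le\sqrt\epsilon/4$. Let $t_N\to\infty$ with $\epsilon t_N\to0$. Then $r(X_t)\le\delta+C_J\epsilon t$ for $t\le t_N$, and*
$$\limsup_{N\to\infty}W_2(\mu_{t_N},\pi)\le\omega_J,$$
*where $\omega_J$ does not depend on $\rho$ and tends to zero as $J\to\infty$.*

*Proof.* Write $B\phi_j=Bg_j+B(\phi_j-g_j)$. Lemmas 4.1(c,d) and 4.3(b) show that the normal derivatives of $\psi_j^b$ on $\mathcal U$ are at most $C_j\epsilon$. The coefficients $a_j/\sigma_j$ are bounded. This proves the bound on $r$, and keeps the particles in $\mathcal U$ up to time $t_N$.

Work along a subsequence as in Lemma 4.3(b). By (4.3), $\psi_j^b\to g_j^\infty\circ\Pi$ in $C^1(\mathcal U)$, and the limits are smooth. Gronwall's inequality shows that, on bounded time intervals, $X_t$ converges to the solution on $\mathcal D$ of
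$$\dot{\bar X}_t=-\sum_{j=1}^J\kappa_j^{-1}\bar a_j(t)\nabla_{\mathcal D}g_j^\infty(\bar X_t),\qquad \bar a_j(t)=\mathbb Eg_j^\infty(\bar X_t),\qquad \bar X_0=Y.$$
Let $\bar\mu_t$ be its law. The change of variables formula gives the entropy identity of LAWGD:
$$\frac d{dt}\mathrm{KL}(\bar\mu_t\|\pi)=-\sum_{j=1}^J\kappa_j^{-1}\bar a_j\int\mathscr Lg_j^\infty\,d\bar\mu_t=-2\sum_{j=1}^J\bar a_j^2 .$$
The initial divergence is finite, so $\inf_t|\bar a(t)|=0$. Since $E$ is nonincreasing and $t_N\to\infty$, it follows that $E(\mu_{t_N})\to0$.

Every limit point of $\mu_{t_N}$ is therefore a probability measure on $\mathcal D$ that annihilates all $\chi_i$ with $0<\kappa_i<\kappa_{J+1}$. Let $\omega_J$ be the supremum of $W_2(\cdot,\pi)$ over such measures. The span of the $\chi_i$ is dense in $C(\mathcal D)$, so compactness gives $\omega_J\to0$. ∎

Take any $t_N\to\infty$ with $\epsilon t_N\to0$ and any $\rho\pi\in\mathcal B$. Let $N\to\infty$ and then $J\to\infty$. With the same data, eigenpairs and initialization, the original flow returns $\rho\pi$ and the modified flow returns $\pi$.

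## 7. Related work

The closest result is Theorem 6.1 of Li and Marzouk (2023). Our theorems do not formally contradict it, since it assumes $\mu_t\ll\pi$ at all times. They show that convergence to $\pi$, even weak convergence, is destroyed by an exponentially small departure from that assumption at time zero. Xu et al. (2025) study a related finite-rank scheme based on Koopman approximation. Their bounds also presuppose a density with respect to $\pi$, together with control of its spectral tail. Their implementation takes gradients with the backward kernel, and their torus experiment uses tangent spaces estimated by local PCA.

For flows posed intrinsically on a manifold, convergence has been studied for Coulomb and Sobolev discrepancies (Boufadène and Vialard, 2023; Chizat et al., 2026) and for kernels diagonal in a Laplace eigenbasis (Lin and Rigollet, 2026). There is no normal direction in that setting. The entropy identity in Section 6 is that of Chewi et al. (2020), used as in Lin and Rigollet (2026). Kernel discrepancy flows can also stall at positive energy (Arbel et al., 2019). Here the energy does tend to zero, and the failure lies in its set of minimizers.

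Mahler et al. (2023) study Markov-normalized Nyström extensions off the manifold and use them to construct a projection onto it. Spectral convergence and regularity on the manifold are treated by Dunson et al. (2021), Cheng and Wu (2022), and Calder et al. (2022), among others. Lemmas 4.1 and 4.3 are results of this familiar kind, which we prove because we need them for the averaged kernel and on a tube.

Proposition 5.1 draws on the correspondence between reparameterized gradient flow and mirror descent (Amid and Warmuth, 2020). Chizat (2022) uses a mirror descent bound for particles with fast weights and slow positions. In DMPS the weights are implicit, and the natural mirror potential contains $\log v$, which is singular on the manifold. Replacing that term by the log-Jacobian of the flow is what allows exponentially small $\delta$. The length estimate in Theorem 5.5 is the standard Łojasiewicz argument, and its conclusion resembles lazy training (Chizat et al., 2019).

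## 8. Conclusion

We showed that the averaged kernel of DMPS gives each particle an adjustable weight between one half and one. In positive codimension, the method consequently cannot distinguish the target from any law in $\mathcal B$, and it leaves each such initial law frozen. The factor two is sharp, and the backward extension removes the ambiguity.

Our results are asymptotic and concern manifolds without boundary, so they do not evaluate the finite-bandwidth experiments of Li and Marzouk (2023). For the original flow, we have not treated $\delta=0$ or the kernel with no eigenvalue cutoff. We also give no rate in the number of particles. A further question is whether the flow from an initial law outside $\mathcal B$ always reaches $\mathcal B$, and which element it selects.

## Appendix A. Finite sample approximation on the tube

We prove Lemma 4.1. For $x\in\mathcal U$ and $z\in\mathcal D$, let $Q(x,z)=|x-z|^2-r(x)^2$. By (2.1), if $r_0$ is small, then
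$$\tfrac12|\Pi x-z|^2\le Q\le2|\Pi x-z|^2,\qquad \nabla_xQ=2(\Pi x-z),\qquad |\partial_\nu Q|\le C|\Pi x-z|^2 .$$
Put $\tilde K=e^{2v}K=c_m\epsilon^{-m/2}e^{-Q/2\epsilon}$. Differentiating and absorbing polynomial factors into the exponential gives
$$[\tilde K(\cdot,z)]_x+|\partial_\nu\tilde K(x,z)|\le C\Gamma(y,z),\qquad x\in\mathcal C(y). \tag{A.1}$$
For a function $g$ on $\mathcal D$, let $Z_g(x)=\int\tilde K(x,z)g(z)\,d\pi_N(z)$. We claim that, for each fixed smooth $g$,
$$Z_g=\jmath\cdot\big((gp)\circ\Pi\big)+O(\epsilon)\quad\text{in }C^2(\mathcal U), \tag{A.2}$$
$$Z_g=gp+\tfrac\epsilon2\big(\Delta_{\mathcal D}(gp)+\vartheta gp\big)+O(\epsilon^2)\quad\text{uniformly on }\mathcal D. \tag{A.3}$$
Here $\jmath>0$ and $\vartheta$ are smooth functions depending only on the embedding, and $\jmath=1$ on $\mathcal D$.

First replace $\pi_N$ by $\pi$. Then (A.3) is the expansion of Coifman and Lafon (2006, Lemma 8). For (A.2), note that $Q(x,\cdot)$ has a unique nondegenerate minimum at $\Pi x$. Locally in $x$, the Morse lemma with parameters writes the integral as the average of $G(x,\sqrt\epsilon\,\zeta)$ over a standard Gaussian $\zeta\in\mathbb R^m$. The function $G$ is smooth and compactly supported in its second argument, and the remainder and its derivatives are exponentially small. Moreover,
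$$G(x,0)=\jmath(x)\,(gp)(\Pi x),\qquad \jmath(x)=\det\big(\tfrac12\operatorname{Hess}_zQ(x,\Pi x)\big)^{-1/2}.$$
Taylor expansion of $G$ and its $x$-derivatives proves (A.2), since the linear terms in $\zeta$ average to zero.

We now restore $\pi_N$. By (A.1), the summands in the $n$th derivative of $Z_g$, for $n\le2$, have size at most $C\epsilon^{-(m+n)/2}$ and variance at most $C\epsilon^{-m/2-n}$. By Bernstein's inequality and (A1), a deviation larger than $\epsilon^{2-n/2}$ has probability at most
$$C\exp(-cN\epsilon^{m/2+4})\le C\exp(-cN^{2/(m+10)}).$$
The Lipschitz constants in $(x,\epsilon)$ are polynomial in $N$. A net of polynomial size and the Borel–Cantelli lemma thus make the estimates uniform in $x$ and $\epsilon\in[N^{-2/(m+10)},1]$. This proves (A.2) and (A.3), simultaneously for the countably many $g$ used below. The same concentration argument for balls of radii $\sqrt\epsilon/2$ and $2\sqrt\epsilon$ proves (a). Hoeffding's inequality gives the estimate for $\langle\chi_i,\chi_l\rangle$.

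On $\mathcal D$ we have $D=Z_1$. Hence $D^{-1/2}=p^{-1/2}+\epsilon p_1+O(\epsilon^2)$ for a fixed smooth $p_1$. By (A.1), a uniform $O(\epsilon^2)$ change in $g$ changes $Z_g$ by $O(\epsilon^2)$ uniformly and by $O(\epsilon)$ in $C^2(\mathcal U)$. We may therefore insert (A.2) and (A.3) in the identities
$$\tilde R=\frac{Z_{D^{-1/2}}}{\sqrt{Z_1}},\qquad P^b(x,z)=\frac{\tilde K(x,z)D(z)^{-1/2}}{Z_{D^{-1/2}}(x)},\qquad Bg=\frac{Z_{gD^{-1/2}}}{Z_{D^{-1/2}}}.$$
The first gives the estimate on $\tilde R$, with $R_0=\sqrt\jmath$. Outside $\mathcal U$, the function $R\le C\sqrt D$ is exponentially small. The second gives (c), and also
$$\int P^b(y,z)\,d\pi(y)=\frac{1+O(\epsilon)}{\sqrt{p(z)}}\int K(y,z)\sqrt{p(y)}\,d\mathrm{vol}(y)=1+O(\epsilon).$$
The third gives $Bg=g\circ\Pi+O(\epsilon)$ in $C^2(\mathcal U)$ and, on $\mathcal D$,
$$Bg=g+\frac\epsilon2\,\frac{\Delta_{\mathcal D}(g\sqrt p)-g\Delta_{\mathcal D}\sqrt p}{\sqrt p}+O(\epsilon^2)=g-\frac\epsilon2\mathscr Lg+O(\epsilon^2).$$
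Finally, $R=1+\epsilon R_1+O(\epsilon^2)$ on $\mathcal D$ for a fixed smooth $R_1$. Therefore
$$R\,B(g/R)=Bg+\epsilon\big(R_1Bg-B(R_1g)\big)+O(\epsilon^2)=Bg+O(\epsilon^2).$$
By (3.1), $Lg=\frac12\mathscr Lg+O(\epsilon)$. This completes the proof of (d). ∎

## Appendix B. Spectral properties of the averaged kernel

We prove Lemma 4.3.

*Two discrete inequalities.* Let $u=Bf|_{\mathcal D}$. The measure $P^b(y,z)\,d\pi(y)\,d\pi_N(z)$ has marginals $\pi$ and $(1+O(\epsilon))\pi_N$. By Lemma 4.2, the integral of $(f(z)-u(y))^2$ against it is at most $C\epsilon\|f\|_*^2$. It follows that
$$\|f\|\le2\|u\|_{L^2(\pi)}+C\sqrt\epsilon\,\|f\|_*,\qquad \|u\|_{L^1(\pi)}\le2\|f\|_1.$$
Lemma 4.2 also gives $\|u\|_{H^1(\pi)}\le C\|f\|_*$. Since $\chi_i$ is Lipschitz,
$$\Big|\int u\chi_i\,d\pi-\langle f,\chi_i\rangle\Big|\le C_i\sqrt\epsilon\,\|f\|.$$
Expanding $u$ in the basis $(\chi_i)$, we obtain for every fixed $I$
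$$\|f\|^2\le C\sum_{i=0}^I\langle f,\chi_i\rangle^2+\Big(\frac C{\kappa_{I+1}}+C_I\epsilon\Big)\|f\|_*^2. \tag{B.1}$$
The Nash inequality on $\mathcal D$ states that $\|u\|_{L^2}\le C\|u\|_{H^1}^\theta\|u\|_{L^1}^{1-\theta}$, with $\theta=m/(m+2)$. It gives
$$\|f\|\le C\|f\|_*^\theta\|f\|_1^{1-\theta}+C\sqrt\epsilon\,\|f\|_*. \tag{B.2}$$

*Smoothing.* We follow the method of Nash (1958). On the training set, $M$ is positive semidefinite and $|P-M|\le C\epsilon M$. Also, $P\ge0$ and $T1=1+O(\epsilon^2)$. The spectrum of $T$ therefore lies in $[-C\epsilon,1+C\epsilon^2]$. For $1\le n\le1/\epsilon$, the powers $T^n$ are uniformly bounded on $L^1(\pi_N)$ and $L^\infty(\pi_N)$, and the spectral theorem gives
$$\|T^nf\|_*\le C(n\epsilon)^{-1/2}\|f\|.$$
Put $\alpha_n=(n\epsilon)^{m/4}\|T^n\|_{L^1\to L^2}$. The bound $P\le C\Gamma$ gives $\alpha_1\le C$. Applying (B.2) to $T^{2n}f$ yields
$$\alpha_{2n}\le C\alpha_n^\theta+Cn^{-1/2}\alpha_n,\qquad 2n\le1/\epsilon .$$
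We have $\theta<1$, and the last coefficient is below $\frac12$ after a fixed number of doublings. Hence $\alpha_n$ is bounded over powers of two. By duality,
$$\|T^nf\|_\infty\le C(n\epsilon)^{-m/4}\|f\|\quad\text{for powers of two }n\le1/\epsilon. \tag{B.3}$$

*Proof of (a).* Choose a power of two $n$ with $1/(2S)<n\epsilon\le1/S$. If $\sigma_j\le S$, then $\lambda_j\ge\frac12$ and $\lambda_j^n\ge c$. For $h$ in the span of the corresponding $\phi_j$, apply (B.3) to $T^{-n}h$. This gives
$$\sup_{\mathbb R^d}|Th|\le C\|h\|_\infty\le CS^{m/4}\|h\|.$$
Take $h=\sum_jc_j\phi_j/\lambda_j$ and maximize over unit vectors $c$.

*Proof of (b).* Fix $j$. Lemma 4.1(d) and the min–max principle give $-C\epsilon\le\sigma_j\le\kappa_j+C_j\epsilon$. For an integer $I$ to be chosen, put
$$c_i=\langle\phi_j,\chi_i\rangle,\qquad g_j=\sum_{i=0}^Ic_i\chi_i,\qquad h=\phi_j-g_j,\qquad \zeta=(L-\sigma_j)h.$$
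By the symmetry of $L$ and Lemma 4.1(d), we have $(\sigma_j-\kappa_i)c_i=O(\epsilon)$. Hence $\|\zeta\|_\infty=O(\epsilon)$. Also $\langle h,\chi_i\rangle=O(\epsilon)$ for $i\le I$. The constants here depend on $j$ and $I$. Furthermore,
$$\|h\|_*^2=(1+\sigma_j)\|h\|^2+\langle h,\zeta\rangle\le(3+\kappa_j)\|h\|^2+\|\zeta\|^2.$$
Choose $I$ so large that $C(3+\kappa_j)/\kappa_{I+1}<\frac12$ in (B.1). Then $\|h\|\le C_j\epsilon$.

Since $Th=\lambda_jh-\epsilon\zeta$, we have
$$\lambda_j^nh=T^nh+\epsilon\sum_{l=0}^{n-1}\lambda_j^{n-1-l}T^l\zeta .$$
Take the largest power of two $n\le1/\epsilon$. The powers of $\lambda_j$ in this identity are bounded above and away from zero. Thus (B.3) gives $\|h\|_\infty\le C_j\epsilon$.

By a diagonal argument, any subsequence has a further one on which all $\sigma_j$ and all coefficients $c_i$ converge. The relations $(\sigma_j-\kappa_i)c_i\to0$ show that $g_j^\infty$ is an eigenfunction with eigenvalue $\lim\sigma_j\le\kappa_j$. These limits are orthonormal, because the $\phi_j$ are. Their eigenvalues are nondecreasing, so the min–max principle forces $\lim\sigma_j=\kappa_j$. The $g_j^\infty$ therefore exhaust every eigenspace. Since the initial subsequence was arbitrary, $\sigma_j\to\kappa_j$ along the full sequence. ∎
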